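\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbb I}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\textsc{\large Beyond Principal Components and Quasi Maximum Likelihood:\\ the minimax rate for the loadings of\\ Approximate Factor Models with persistent factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Components and Quasi Maximum Likelihood estimate the loadings of an approximate factor model, with $n$ series and $T$ periods, at the rate $\min(n,\sqrt T)$. We determine how far this rate can be improved. We consider strong factors with spectral density bounded above and below, and idiosyncratic components that are weakly cross-correlated, with autocovariances decaying at least like $\rho^{|k|}$. No function of the sample covariance matrix has a better worst-case rate. Other estimators can have one: we find the minimax rate for the loading space for every given autocovariance sequence of the factors. For VARMA factors with simple roots it is $\min(n^{\theta}T^{(1-\theta)/2},\sqrt T)$, where $\theta=\log\max(a_*,\rho)/\log\rho$ and $a_*$ is an explicit measure of persistence. For almost every VAR with $r$ factors, $a_*$ is the modulus of the $\lceil r/2\rceil$th largest root, so that $\lceil r/2\rceil$ persistent roots are enough to speed up estimation of all $r$ columns. This rate is attained by an eigenanalysis of distant leads and lags which does not use the factor dynamics and, at a logarithmic cost, does not use $\rho$ either. Whatever the dynamics, uniform $\sqrt T$-consistency is possible only if $\sqrt T/n$ is bounded.
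\end{abstract}

\section{Introduction}

Large panels of macroeconomic and financial series are routinely summarized by a few common factors. For a zero-mean panel with $n$ series and $T$ periods, the model is
\begin{equation}\label{eq:model}
x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
with $r$-dimensional loadings $\lambda_i$ and latent factors $F_t$. The model is called approximate when the idiosyncratic components $\xi_{it}$ can be correlated over time and across units.

The loadings are usually estimated by Principal Components (PC) or by Quasi Maximum Likelihood (QML) \citep{Bai03,BL12,BL16}. \citet{B23} studies both under one set of assumptions. He concludes that they are asymptotically equivalent, that both converge at the rate $\min(n,\sqrt T)$, and that both behave as if the factors were observed when $\sqrt T/n\to0$. His assumptions treat the two components differently. The idiosyncratic autocovariances must decay geometrically, $|\E[\xi_{it}\xi_{j,t-k}]|\le\rho^{|k|}M_{ij}$, while no comparable bound is placed on the factors. Neither estimator can exploit this difference, since neither depends on the order of the observations.

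In this paper we ask how fast any estimator can converge in this setting. The answer rests on a trade-off. Cross-sectional correlation biases the lag $k$ autocovariance of the data, relative to the size of the common component, by $\rho^{|k|}/n$. This falls below the sampling error $T^{-1/2}$ at a lag $K$ of order $\log(\sqrt T/n)$. We show that the idiosyncratic component can absorb exactly the effect of a small change of the loadings on all lags shorter than $K$. Such a change can then be detected only through the memory that the factors retain beyond $K$.

Our first contribution is the exact order of the minimax risk for the space spanned by the loadings. It holds for strong factors with any given spectral density that is bounded above and below, under a fourth moment condition (Theorem \ref{th:minimax}). It has three implications. First, $\min(n,\sqrt T)$ is optimal for all $n$ and $T$ if and only if, for some linear combination of the factors, the covariances with all past and future factors decay at least like $\rho^{|k|}$. Second, when there is no such combination and $\sqrt T/n\to\infty$, every function of the sample covariance matrix is suboptimal (Theorem \ref{th:cov}), and the loading space can be estimated consistently even with $n$ fixed. Third, uniform $\sqrt T$-consistency always requires $\sqrt T/n$ to be bounded.

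Our second contribution concerns VARMA factors with simple roots, for which the minimax rate is
\[
\min\big(n^{\theta}T^{(1-\theta)/2},\sqrt T\big),\qquad \theta=\frac{\log\max(a_*,\rho)}{\log\rho},
\]
for an explicit index of persistence $a_*$ (Theorem \ref{th:varma}). One might expect that $r$ persistent roots are needed to estimate $r$ columns of loadings quickly. In fact, for almost every VAR, $a_*$ is the modulus of the $\lceil r/2\rceil$th largest root (Theorem \ref{th:half}). The reason is that each root reveals one direction through the lags and another through the leads. We give feasible estimators (Theorem \ref{th:feasible}). For VAR(1) factors with all roots larger than $\rho$ in modulus, we also find, up to a logarithm, the minimax rate for the fully identified loadings, which instead depends on the smallest root (Theorem \ref{th:ident}).

The closest earlier estimators are those of \citet{PB87}, \citet{LYB11}, and \citet{LY12}, from whom we take the idea of an eigenanalysis of autocovariances; see \citet{ZC26} for a recent development. In those three papers the idiosyncratic component is a white noise. For strong factors with full-rank autocovariances, a fixed number of lags then gives the rate $\sqrt T$ for any $n$ \citep[Theorem 1]{LYB11}. This corresponds to the limit $\theta=0$ of our formula, while PC and QML correspond to $\theta=1$. The use of lags, or of leads and lags, as instruments for mismeasured variables is classical \citep{R41,GH86,HL14}. Recent refinements of PC theory mostly concern weak factors \citep{BN23,CY24}. Minimax bounds for the common component are given by \citet{Z19} in terms of factor strength and, for quantile factor models, by \citet{L26} in terms of a dependence constant. \citet{ANW12} derive lower bounds from the non-identifiability of a low-rank plus sparse decomposition. To the best of our knowledge, neither the intermediate rates, nor their optimality, nor the role of the $\lceil r/2\rceil$th root has appeared before.

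The rest of the paper proceeds as follows. Section \ref{sec:model} gives the assumptions. Section \ref{sec:cov} deals with PC and QML. Section \ref{sec:minimax} gives the minimax rate and Section \ref{sec:varma} computes it for VARMA factors. Sections \ref{sec:feasible} and \ref{sec:ident} deal with feasible estimation and with identified loadings. Section \ref{sec:conc} concludes. All proofs are in the Appendix, and none relies on the equivalence of PC and QML.

\section{Model and Assumptions}\label{sec:model}

Write \eqref{eq:model} as $x_t=\Lambda F_t+\xi_t$, where $\Lambda=(\lambda_1\cdots\lambda_n)'$ is a deterministic $n\times r$ matrix and $r<n$ is known. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime denotes transposition without conjugation, $e_i$ is the $i$th coordinate vector, and $P_\Lambda$ is the orthogonal projector on the columns of $\Lambda$. Spectral densities are normalized so that an orthonormal white noise has density equal to the identity.

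Throughout we fix $\rho\in(0,1)$, $\kappa\ge1$, and $M\ge8r\kappa^2$.

\begin{ass}[\textsc{loadings}]\label{a:load}
$\|\lambda_i\|\le M$ for all $i$, and $n^{-1}\Lambda'\Lambda\succeq M^{-1}I_r$.
\end{ass}

\begin{ass}[\textsc{factors}]\label{a:fact}
$\{F_t\}$ is zero-mean and weakly stationary, with autocovariances $\Gamma_k=\E[F_tF_{t-k}']$, $\Gamma_0=I_r$, and a spectral density lying between $\kappa^{-1}I_r$ and $\kappa I_r$.
\end{ass}

So the factors are strong and dynamically non-singular. Their autocovariances need not decay geometrically.

\begin{ass}[\textsc{idiosyncratic component}]\label{a:idio}
$\{\xi_t\}$ is zero-mean and weakly stationary, and $|\E[\xi_{it}\xi_{j,t-k}]|\le\rho^{|k|}M_{ij}$ for all $i,j,k$, where $M_{ij}=M_{ji}$ and $\max_i\sum_{j=1}^nM_{ij}\le M$.
\end{ass}

This is the dependence condition of \citet[Assumption 2(b)]{B23}.

\begin{ass}[\textsc{independence and moments}]\label{a:mom}
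The processes $\{F_t\}$ and $\{\xi_t\}$ are independent. For any two, possibly equal, scalar components $y_t,z_t$ of $(F_t',\xi_t')'$ and any real numbers $w_{ts}$,
\[
\Var\Big(\sum_{t,s=1}^Tw_{ts}y_tz_s\Big)\le M\sum_{t,s=1}^Tw_{ts}^2 .
\]
\end{ass}

Given Assumptions \ref{a:fact} and \ref{a:idio}, the variance bound holds for a large enough $M$ if the sums $\sum_{t',s'}|\mathrm{cum}(y_t,z_s,y_{t'},z_{s'})|$ are uniformly bounded.

For a sequence $\Gamma=(\Gamma_k)_{k\in\mathbb Z}$ as in Assumption \ref{a:fact}, let $\mathcal P(\Gamma)$ be the set of models with $n$ series that satisfy Assumptions \ref{a:load} through \ref{a:mom} and have these factor autocovariances. Until Section \ref{sec:ident} we estimate the loadings up to an invertible transformation, as in \citet{Bai03}. For an estimator $\wh\Lambda$ of rank $r$, the loss is
\[
d(\wh\Lambda,\Lambda)=2^{-1/2}\|P_{\wh\Lambda}-P_\Lambda\|_F=\|(I_n-P_{\wh\Lambda})P_\Lambda\|_F .
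\]
This is a metric on column spaces. It equals $\min_Hn^{-1/2}\|\wh\Lambda-\Lambda H\|_F$ when $\wh\Lambda'\wh\Lambda=nI_r$.

The letters $c,C,n_0,T_0$, and the constants implicit in $\asymp$, are positive and depend only on $r,\rho,\kappa,M$, and $\Gamma$.

\begin{rem}
We have $d(\wh\Lambda,\Lambda)\le M^{1/2}n^{-1/2}\|\wh\Lambda H-\Lambda\|_F$ for every $r\times r$ matrix $H$. Hence lower bounds for $d$ carry over to identified loadings. Identifying constraints, including those that normalize the sample covariance of the factors, do not change the column space.
\end{rem}

\section{Principal Components and Quasi Maximum Likelihood}\label{sec:cov}

Define the sample autocovariances
\[
\wh\Gamma^x_k=\frac1{T-k}\sum_{t=k+1}^Tx_tx_{t-k}',\qquad \wh\Gamma^x_{-k}=\wh\Gamma^{x\prime}_k,\qquad 0\le k<T .
\]
The PC estimator $\wh\Lambda^{\rm PC}$ spans the $r$ leading eigenvectors of $\wh\Gamma_0^x$. The QML estimators considered by \citet{B23} maximize
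\[
-\log\det(\Lambda\Lambda'+\Psi)-\tr\{(\Lambda\Lambda'+\Psi)^{-1}\wh\Gamma_0^x\},
\]
with $\Psi$ spherical, diagonal, or unrestricted, and \citet{BLiao16} add a penalty on $\Psi$. All these estimators are functions of $\wh\Gamma_0^x$.

\begin{theorem}\label{th:cov}
For every $\Gamma$ satisfying Assumption \ref{a:fact}:
\begin{enumerate}
\item[(a)] $\sup_{\mathcal P(\Gamma)}\E[d^2(\wh\Lambda^{\rm PC},\Lambda)]\le C/\min(n^2,T)$;
\item[(b)] for any estimator $\wh\Lambda$ that depends on the data only through $\wh\Gamma_0^x$,
\[
\liminf_{n,T\to\infty}\ \sup_{\mathcal P(\Gamma)}\Prob\big(d(\wh\Lambda,\Lambda)\ge c/n\big)\ge1/2 .
\]
\end{enumerate}
\end{theorem}

Part (a) is the known rate, stated for comparison. Part (b) shows that no working covariance, penalty, or bias correction computed from $\wh\Gamma_0^x$ removes the term $1/n$, however large $T$ is. To prove it, it is not enough to find two models with the same population covariance, because the law of $\wh\Gamma_0^x$ also depends on the dynamics. We construct two models under which the whole laws of $\wh\Gamma_0^x$ merge in total variation.

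\section{The minimax rate}\label{sec:minimax}

Let $K$ be the smallest integer $k\ge0$ with $\rho^k\sqrt T\le n$. Then $K=0$ if and only if $T\le n^2$, and
\begin{equation}\label{eq:K}
\rho^K\sqrt T\le\min(n,\sqrt T),\qquad n<\rho^{K-1}\sqrt T\ \text{ if }K\ge1 .
\end{equation}
In particular $K=O(\log T)$, uniformly in $n$. For $\delta\in\mathbb R^r$, the vector $\Gamma_k'\delta$ contains the covariances of $\delta'F_t$ with $F_{t-k}$. Define
\begin{equation}\label{eq:psi}
\|\delta\|_{n,T}=\max_{|k|<K}\frac{n\|\Gamma_k'\delta\|}{\rho^{|k|}}+\Big\{\sum_{K\le|k|<T}(T-|k|)\|\Gamma_k'\delta\|^2\Big\}^{1/2},\qquad
\psi_{n,T}=\min_{\|\delta\|=1}\|\delta\|_{n,T},
\end{equation}
where an empty maximum is zero. Suppose that a row of $\Lambda$ is moved by $\delta$. The first term of $\|\delta\|_{n,T}$ measures the idiosyncratic correlation needed to hide the move at short lags. The second measures its visibility at the other lags. Our main result is the following.

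\begin{theorem}\label{th:minimax}
For every $\Gamma$ satisfying Assumption \ref{a:fact}, all $n\ge n_0$, and all $T\ge T_0$:
\begin{enumerate}
\item[(a)] every estimator $\wh\Lambda$ satisfies $\sup_{\mathcal P(\Gamma)}\Prob\big(d(\wh\Lambda,\Lambda)\ge c/\psi_{n,T}\big)\ge1/4$;
\item[(b)] some estimator, depending on $\Gamma$ and $\rho$, satisfies $\sup_{\mathcal P(\Gamma)}\E[d^2(\wh\Lambda,\Lambda)]\le C/\psi_{n,T}^2$.
\end{enumerate}
The constants do not depend on $\Gamma$.
\end{theorem}

Thus $\psi_{n,T}$ is the minimax rate, with no restriction on the relative size of $n$ and $T$. The quantity $1/\psi_{n,T}$ plays the role of a modulus of continuity \citep{DL91}. Trading the bias of slightly invalid moments against their variance is also the theme of \citet{AK21}. The next result compares $\psi_{n,T}$ with the rate $\sqrt T$ available with observed factors and with the rate of PC.

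\begin{cor}\label{cor:main}
Let $\Gamma$ satisfy Assumption \ref{a:fact}.
\begin{enumerate}
\item[(a)] $\min(n,\sqrt T)\le\psi_{n,T}\le C\sqrt T$, and $\psi_{n,T}/\sqrt T\to0$ whenever $\sqrt T/n\to\infty$.
\item[(b)] If $\sup_{k\in\mathbb Z}\rho^{-|k|}\|\Gamma_k'\delta\|<\infty$ for some $\delta\ne0$, then $\psi_{n,T}\asymp\min(n,\sqrt T)$.
\item[(c)] If there is no such $\delta$, then $\psi_{n,T}/n\to\infty$ whenever $\sqrt T/n\to\infty$.
\end{enumerate}
\end{cor}

By part (a), the usual condition $\sqrt T/n\to0$ cannot be weakened beyond boundedness if we want uniform $\sqrt T$-consistency. This is so even if the factor dynamics are known. In case (b), PC cannot be improved in rate. In case (c) it can, and the loading space is consistently estimable as $T\to\infty$ with $n$ fixed. For example, if $\|\Gamma_k'\delta\|\asymp(1+|k|)^{-\gamma}\|\delta\|$ with $\gamma>1$, then \eqref{eq:psi} gives $\psi_{n,T}\asymp\sqrt T(1+K)^{1/2-\gamma}$. Only a power of $\log T$ is then lost, for any $n$.

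\begin{rem}\label{rem:local}
Call $\Lambda^0$ \emph{interior} if its rows have norm at most $M/2$ and $n^{-1}\Lambda^{0\prime}\Lambda^0\succeq4M^{-1}I_r$. For instance, its rows can cycle through $e_1',\dots,e_r'$. Our lower bounds use only Gaussian models in a shrinking neighborhood of an arbitrary interior matrix, with idiosyncratic spectral density between $I_n/2$ and $3I_n/2$. They are therefore not caused by close eigenvalues of $\Lambda'\Lambda$ or by a degenerate idiosyncratic covariance. As usual, the least favorable models depend on $n$ and $T$.
\end{rem}

\begin{rem}\label{rem:blocks}
Under Assumption \ref{a:idio} an improvement requires $T/n^2\to\infty$. With stronger cross-correlation it occurs earlier. Replace the bound on the row sums by $M\nu$, where $\nu$ divides $n$ and may grow. Then Theorems \ref{th:cov} and \ref{th:minimax} hold with $n/\nu$ in place of $n$. For the upper bounds, the only change is that $b_1(g)$ in Proposition \ref{prop:filter}(a) is multiplied by $\nu$. For the lower bounds, take $\nu$ copies of each series in the models with $n/\nu$ series, which changes neither $d$ nor the information in the data or in $\wh\Gamma_0^x$. So, in case (c) with $n=T$, PC and QML are suboptimal when $\nu/\sqrt n\to\infty$ and $\nu/n\to0$.
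\end{rem}

\section{The rate for VARMA factors}\label{sec:varma}

We now compute $\psi_{n,T}$ for the dynamics most often used in practice.

\begin{ass}[\textsc{simple roots}]\label{a:roots}
There are integers $k_0\ge1$ and $m\ge0$, distinct complex numbers with $1>|\alpha_1|\ge\dots\ge|\alpha_m|>0$, and complex $r\times r$ matrices $R_j$, such that $\Gamma_k=\sum_{j=1}^m\alpha_j^kR_j$ for all $k\ge k_0$.
\end{ass}

By the Yule--Walker recursion, this holds for any stable VARMA process whose autoregressive companion matrix has no repeated non-zero eigenvalue. We call these eigenvalues the roots. Define
\begin{equation}\label{eq:astar}
a_*=\max\big\{a>0:\ \text{the columns of the matrices $R_j$ and $R_j'$ with $|\alpha_j|\ge a$ span }\mathbb C^r\big\},
\end{equation}
and $a_*=0$ if the set is empty. This number does not change if $F_t$ is replaced by $HF_t$ with $H$ invertible.

\begin{theorem}\label{th:varma}
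Under Assumptions \ref{a:fact} and \ref{a:roots}, for $T\ge T_0$,
\[
\psi_{n,T}\asymp\min\big(n^\theta T^{(1-\theta)/2},\sqrt T\big),\qquad\theta=\frac{\log\max(a_*,\rho)}{\log\rho}\in(0,1].
\]
\end{theorem}

So PC is rate-optimal for all $n$ and $T$ exactly when $a_*\le\rho$. Otherwise, for $T>n^2$, it loses the factor $(\sqrt T/n)^{1-\theta}$.

To locate $a_*$, consider a stable VAR,
\begin{equation}\label{eq:var}
F_t=A_1F_{t-1}+\dots+A_pF_{t-p}+u_t,\qquad \Sigma_u=\E[u_tu_t']\succ0 .
\end{equation}
By the invariance of $a_*$, we need not impose $\Gamma_0=I_r$ here.

\begin{theorem}\label{th:half}
Let $h=\lceil r/2\rceil$ and $p\ge1$.
\begin{enumerate}
\item[(a)] If \eqref{eq:var} has $rp$ distinct non-zero roots, then $a_*\le|\alpha_h|$.
\item[(b)] For Lebesgue-almost every $(A_1,\dots,A_p,\Sigma_u)$ in \eqref{eq:var}, the roots are distinct and non-zero, and $a_*=|\alpha_h|$.
\end{enumerate}
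\end{theorem}

Hence, for almost every VAR, the rate $\min(n,\sqrt T)$ can be improved if and only if at least $r/2$ roots exceed $\rho$ in modulus. Mutually independent AR(1) factors are among the exceptions, since for them $a_*=|\alpha_r|$. The constants in Theorem \ref{th:varma} are not uniform near the exceptional set, where one should use \eqref{eq:psi} directly.

\begin{rem}\label{rem:example}
Let $r=2$. Let $F_{1t}$ be an AR(1) with coefficient $\alpha\ne0$, and let $F_{2t}$ be a white noise, contemporaneously but imperfectly correlated with the innovation of $F_{1t}$. With $\gamma=\E[F_{1t}F_{2t}]$, we have $\Gamma_k=\alpha^ke_1(1\ \ \gamma)$ for $k\ge1$. The lags reveal only the direction $e_1$, and the leads reveal $(1\ \ \gamma)'$. If $\gamma=0$, then $a_*=0$ and PC is rate-optimal. If $\gamma\ne0$, then $a_*=|\alpha|$, although one of the two factors is serially uncorrelated. For $\alpha=0.9$, $\rho=0.5$, and $T>n^2$, the minimax rate is about $n^{0.15}T^{0.42}$, against $n$ for PC.
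\end{rem}

\section{Feasible estimators}\label{sec:feasible}

The estimator in Theorem \ref{th:minimax}(b) uses $\Gamma$. Under Assumption \ref{a:roots} this is unnecessary. Let $\wt\Lambda$, with rows $\wt\lambda_i'$, be $\sqrt n$ times the matrix of the $r$ leading orthonormal eigenvectors of
\begin{equation}\label{eq:L}
\wt L=\min(n^2,T)\,(\wh\Gamma_0^x)^2+T\sum_{K\le|k|\le T/2}\frac{\wh\Gamma_k^x\wh\Gamma_k^{x\prime}}{(1+|k|-K)^2}.
\end{equation}
Compared with the matrix of \citet{LYB11}, this one skips a growing number of short lags, includes the leads, and keeps the sample covariance with a reduced weight. It depends on the model only through $\rho$.

If $\rho$ is unknown, we select the first lag in the manner of \citet{Lep91}. Let $\ell=\lceil(\log T)^2\rceil$ and
\[
L(j)=\min(1,n^2/T)\,(\wh\Gamma_0^x)^2+\sum_{j\le|k|\le\ell}\wh\Gamma_k^x\wh\Gamma_k^{x\prime},\qquad j=0,\dots,\ell .
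\]
Let $\wh K$ be the smallest $j$ for which the $(r+1)$th largest eigenvalue of $L(j)$ is at most $n^2\ell^2/T$, with $\wh K=\ell$ if there is none. Let $\check\Lambda$ be $\sqrt n$ times the matrix of the $r$ leading orthonormal eigenvectors of $L(\wh K)$.

\begin{theorem}\label{th:feasible}
Let $\Gamma$ satisfy Assumptions \ref{a:fact} and \ref{a:roots}. For $n>r$ and $T\ge T_0$, uniformly over $\mathcal P(\Gamma)$:
\begin{enumerate}
\item[(a)] $\E[d^2(\wt\Lambda,\Lambda)]\le C/\psi_{n,T}^2$;
\item[(b)] if $\psi_{n,T}\to\infty$, there is an $r\times r$ matrix $\wh H$, with $\|\wh H\|+\|\wh H^{-1}\|=\Op(1)$, such that $\psi_{n,T}\|\wt\lambda_i-\wh H'\lambda_i\|=\Op(1)$ for each given $i$;
\item[(c)] $d(\check\Lambda,\Lambda)\le C\ell/\psi_{n,T}$ with probability at least $1-C/\ell$.
\end{enumerate}
\end{theorem}

\section{Estimation of the identified loadings}\label{sec:ident}

If $\Gamma_0=I_r$ and $\Lambda'\Lambda$ is diagonal with decreasing entries, the loadings are determined up to signs by the eigendecomposition of $\Gamma^\chi=\Lambda\Lambda'$. This is the population version of the identification in \citet{B23}. When the eigenvalues of $n^{-1}\Lambda'\Lambda$ are separated, Weyl's inequality and the Davis--Kahan theorem show that $n^{-1/2}\Lambda$, up to signs, and $n^{-1}\Gamma^\chi$ can be estimated at the same rates. We therefore consider $\Gamma^\chi$.

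If the factor dynamics are unknown and unrestricted, an error of order $1/n$ is unavoidable. Indeed, let $\zeta_t$ be an independent $r$-dimensional standard Gaussian white noise and let $\eta$ be small. A term $\eta n^{-1/2}\Lambda\zeta_t$ can be assigned to either component, and the choice multiplies $\Gamma^\chi$ by $1+\eta^2/n$. A parametric model removes this ambiguity, because distant autocovariances can be extrapolated back to lag zero.

We treat the VAR(1) case. Fix $A_0$ with distinct eigenvalues, whose smallest modulus is $\beta>\rho$. Suppose that the autocovariances $\Gamma_k=A_0^k$, $k\ge0$, have spectral density between $2\kappa^{-1}I_r$ and $\kappa I_r/2$. Let $\mathcal Q$ be the set of models satisfying Assumptions \ref{a:load} through \ref{a:mom} with $\Gamma_k=A^k$, $k\ge0$, where $A=H^{-1}A_0H$ for some $H$ with $\|H\|,\|H^{-1}\|\le2$. Define
\[
\wh G_k=n^{-2}\wt\Lambda'\wh\Gamma_k^x\wt\Lambda,\qquad
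\wt\Gamma^\chi=\wt\Lambda\,(\wh G_K\wh G_{K+1}^{-1})^K\,\wh G_K\,\wt\Lambda' .
\]
This estimator does not use $A_0$. In the next result the constants may depend on $A_0$.

\begin{theorem}\label{th:ident}
Let $\vartheta=\log\beta/\log\rho$ and $\phi_{n,T}=\min(n^\vartheta T^{(1-\vartheta)/2},\sqrt T)$.
\begin{enumerate}
\item[(a)] As $T\to\infty$, uniformly over $n>r$ and $\mathcal Q$, $\ n^{-1}\|\wt\Gamma^\chi-\Gamma^\chi\|=\Op\big((K+1)/\phi_{n,T}\big)$.
\item[(b)] For $n\ge n_0$ and $T\ge T_0$, every estimator $\wh\Gamma^\chi$ satisfies
\[
\sup_{\mathcal Q}\Prob\big(n^{-1}\|\wh\Gamma^\chi-\Gamma^\chi\|\ge c/\phi_{n,T}\big)\ge3/8 .
\]
\end{enumerate}
\end{theorem}

The two bounds differ by the factor $K+1=O(\log T)$, which we do not resolve. They show that, for a generic VAR(1) of this kind, the loading space is governed by the median root and its normalization by the smallest root.

\section{Concluding remarks}\label{sec:conc}

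The rate $\min(n,\sqrt T)$ is the best that can be obtained from the sample covariance matrix. Whether it is also the best that can be obtained from the data depends on the persistence of the factors relative to that of the idiosyncratic components, and \eqref{eq:psi} gives the answer under our assumptions. For VARMA factors the gain can be polynomial in $\sqrt T/n$, but it never restores $\sqrt T$-consistency once this ratio diverges.

Our lower bounds are for the full class $\mathcal P(\Gamma)$. They do not rule out faster rates under further restrictions, such as a diagonal idiosyncratic spectral density. They also use the non-singularity of the spectral density of the factors. Factors driven by fewer than $r$ shocks, factors with long memory, and confidence intervals based on \eqref{eq:L} are left for future work.

\appendix
\numberwithin{equation}{section}
\numberwithin{prop}{section}

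\section{Proof of main results}

The upper bounds use the notation and results of Appendix \ref{app:B}. The lower bounds use Lemmas \ref{lem:gauss} and \ref{lem:tv}. We take $T_0$ so large that $K\le T/2$. Throughout, $\Lambda^0$ is an interior matrix (Remark \ref{rem:local}) and $\eta\in(0,1)$ is a sufficiently small constant. A constant $C$ that multiplies $\eta$ does not depend on $\eta$. If every row of $\Lambda-\Lambda^0$ has norm at most $M^{-1/2}$, then $\Lambda$ satisfies Assumption \ref{a:load}. That assumption implies
\begin{equation}\label{eq:lev}
\|\Lambda\|^2\le nM^2,\qquad\|P_\Lambda e_i\|^2=\lambda_i'(\Lambda'\Lambda)^{-1}\lambda_i\le M^3/n .
\end{equation}

\subsection{Proof of Theorem \ref{th:cov}}

For part (a), apply Proposition \ref{prop:filter}(c) to the single filter $\bm 1_0$, for which $s=1$ and $b=n^{-1}+T^{-1/2}$.

For part (b), write the singular value decomposition $\Lambda^0=\sum_{j=1}^rd_ju_jv_j'$. Then $d_1\asymp\sqrt n$, and $u_1=\Lambda^0v_1/d_1$ has entries $O(n^{-1/2})$. The average of $\|P_{\Lambda^0}\sigma\|^2$ over $\sigma\in\{-1,1\}^n$ is $r$. Choose $\sigma$ with $\|P_{\Lambda^0}\sigma\|^2\le r$ and normalize $(I_n-P_{\Lambda^0})\sigma$. This gives a unit vector $w$, orthogonal to $\Lambda^0$, with entries $O(n^{-1/2})$.

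In model 0, $x_t=\Lambda^0F_t+\xi_t$, with Gaussian factors and independent $\xi_t\sim iid\,\mathcal N(0,I_n)$. Put $\Sigma=I_n+\Lambda^0\Lambda^{0\prime}$. Let $O$ rotate $u_1$ towards $w$ by the angle $\varphi=\eta n^{-1/2}$ and fix the orthogonal complement of these two vectors. Put $Q=\Sigma^{1/2}O\Sigma^{-1/2}$. In model 1 we observe $Qx_t=\Lambda^1F_t+Q\xi_t$, where
\[
\Lambda^1=Q\Lambda^0=\Lambda^0+d_1\Big\{(\cos\varphi-1)u_1+\frac{\sin\varphi}{\sqrt{1+d_1^2}}\,w\Big\}v_1' .
\]
The rows of $\Lambda^1-\Lambda^0$ have norm at most $C\eta/n$. Since $Q\Sigma Q'=\Sigma$, we have $QQ'-I_n=\Lambda^0\Lambda^{0\prime}-\Lambda^1\Lambda^{1\prime}$, whose entries are at most $C\eta/n$ in absolute value. By Lemma \ref{lem:gauss}, both models belong to $\mathcal P(\Gamma)$. The two loading spaces have one non-zero principal angle, with tangent $\tan\varphi/\sqrt{1+d_1^2}$. Hence $d(\Lambda^1,\Lambda^0)\ge2c/n$ for some $c>0$. By the triangle inequality, it is enough to show that the total variation distance between the two laws of $\wh\Gamma_0^x$ tends to zero.

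Express the whitened observations $\Sigma^{-1/2}x_t$ in an orthonormal basis that starts with $u_1,\dots,u_r,w$. Collect them in the $T\times n$ matrix $Z=(Z_1\ Z_2)$, where $Z_1$ has $r+1$ columns. Under model 0, $Z_2$ has independent standard normal entries and is independent of $Z_1$. Under model 1 the corresponding matrix is $(Z_1O_1'\ \ Z_2)$, where $O_1$ is the leading $(r+1)\times(r+1)$ block of $O$ in this basis. In both models, $\wh\Gamma_0^x$ is the same one-to-one function of the Gram matrix of the whitened data.

The law of $Z_2$ is invariant under left multiplication by orthogonal matrices. So the conditional law of $(Z_1'Z_2,Z_2'Z_2)$ given $Z_1$ depends on $Z_1$ only through $Z_1'Z_1$. Thus the conditional law of the Gram matrix given its leading block is the same in the two models. The distance we need is then the total variation distance between the laws of
\[
G=T^{-1/2}(Z_1'Z_1-TI_{r+1})\qquad\text{and}\qquad O_1GO_1' .
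\]

The spectral density of $x_t$ in model 0 lies between $\kappa^{-1}\Sigma$ and $\kappa\Sigma$. Hence the covariance matrix $\Omega$ of the stacked rows of $Z_1$ has eigenvalues in $[\kappa^{-1},\kappa]$. For symmetric $B$ we can write $\tr(BG)=T^{-1/2}\sum_j\mu_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal and the $\mu_j$ are the eigenvalues of $\Omega^{1/2}(I_T\otimes B)\Omega^{1/2}$. These satisfy
\[
|\mu_j|\le\kappa\|B\|,\qquad\kappa^{-2}\|B\|_F^2\le T^{-1}\sum_j\mu_j^2\le\kappa^2\|B\|_F^2 .
\]
So every sequence with $n,T\to\infty$ has a subsequence along which the covariance matrix of $\mathrm{vech}(G)$ converges to a non-singular limit. Along it, $\mathrm{vech}(G)$ converges in law to a non-degenerate Gaussian vector, by Lyapunov's theorem and the Cram\'er--Wold device. Since $O_1\to I_{r+1}$, $\mathrm{vech}(O_1GO_1')$ has the same limit.

\citet[Section 5]{NP13} prove that if vectors of multiple Wiener--It\^o integrals, of fixed dimension and orders, converge in law to a Gaussian vector with non-singular covariance, then they converge in total variation. Centered Gaussian quadratic forms are integrals of order two. Both vectors therefore converge in total variation to the same limit. As the initial sequence was arbitrary, this proves part (b).\hfill$\Box$

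\subsection{Proof of Theorem \ref{th:minimax}}

\emph{Part (a).} We use Assouad's method \citep[see][Chapter 2]{T09}. By rescaling a minimizer in \eqref{eq:psi}, choose $\delta$ with $\|\delta\|_{n,T}=\eta$ and $\|\delta\|=\eta/\psi_{n,T}$. The term $k=0$ of \eqref{eq:psi} gives $\psi_{n,T}\ge\min(n,\sqrt T)\ge1$, so $\|\delta\|\le\eta$. Writing $a_k=\Gamma_k'\delta$, we have
\begin{equation}\label{eq:ak}
\|a_k\|\le\eta\rho^{|k|}/n\quad\text{for }|k|<K,\qquad\sum_{K\le|k|<T}(T-|k|)\|a_k\|^2\le\eta^2 .
\end{equation}
Let $n\ge2M^3$ and $n_1=\lfloor n/(2M^3)\rfloor$. For $\tau\in\{0,1\}^{n_1}\times\{0\}^{n-n_1}$, put $\Lambda_\tau=\Lambda^0+\tau\delta'$. This matrix satisfies Assumption \ref{a:load}. Since $\Gamma_k\delta=a_{-k}$,
\[
D_k(\tau):=\Lambda_\tau\Gamma_k\Lambda_\tau'-\Lambda^0\Gamma_k\Lambda^{0\prime}=\tau a_k'\Lambda^{0\prime}+\Lambda^0a_{-k}\tau'+(\delta'a_k)\tau\tau' .
\]
We have $D_{-k}(\tau)=D_k(\tau)'$. For $|k|<K$, the entries of $D_k(\tau)$ are bounded by $C\eta\rho^{|k|}/n$, by \eqref{eq:ak}. By Lemma \ref{lem:gauss}, there is a Gaussian model $\Prob_\tau\in\mathcal P(\Gamma)$ with loadings $\Lambda_\tau$ and idiosyncratic autocovariances
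\[
I_n\ind(k=0)-D_k(\tau)\ind(|k|<K).
\]
Under $\Prob_\tau$, the autocovariances of $x_t$ at lags $|k|<K$ do not depend on $\tau$.

Consider two neighbors $\tau$ and $\tau+e_i$. At lags $|k|\ge K$, their autocovariances differ by
\[
\Delta_k=e_ia_k'\Lambda_\tau'+\Lambda_\tau a_{-k}e_i'+(\delta'a_k)e_ie_i' .
\]
The matrix $B=(I_n+\Lambda_\tau\Lambda_\tau')^{-1/2}$ satisfies $\|B\|\le1$ and $\|B\Lambda_\tau\|\le1$. Therefore $\|B\Delta_kB\|_F\le2\|a_k\|+\|a_{-k}\|$. By \eqref{eq:ak}, the sum in Lemma \ref{lem:tv} is at most $9\eta^2$. For $\eta\le1/(12\kappa)$, the laws of the data under any two neighbors are then within $1/4$ in total variation.

Next we bound the distances between loading spaces. Take two vertices $\tau,\bar\tau$ and let $z=\bar\tau-\tau$. By \eqref{eq:lev}, the leading $n_1\times n_1$ block of $P_{\Lambda_\tau}$ has trace at most $1/2$, so $z'P_{\Lambda_\tau}z\le\|z\|^2/2$. Hence
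\begin{equation}\label{eq:sep}
d^2(\Lambda_\tau,\Lambda_{\bar\tau})\ge\frac{\|(I_n-P_{\Lambda_\tau})\Lambda_{\bar\tau}\|_F^2}{\|\Lambda_{\bar\tau}\|^2}
=\frac{\|\delta\|^2\|(I_n-P_{\Lambda_\tau})z\|^2}{\|\Lambda_{\bar\tau}\|^2}\ge\frac{\|\delta\|^2\|z\|^2}{2nM^2}.
\end{equation}

Given $\wh\Lambda$, let $\wh\tau$ minimize $d(\wh\Lambda,\Lambda_\tau)$, so that $d(\Lambda_{\wh\tau},\Lambda_\tau)\le2d(\wh\Lambda,\Lambda_\tau)$ for all $\tau$. Draw $\tau$ uniformly and the data from $\Prob_\tau$. Pairing the neighbors along coordinate $i\le n_1$ gives $\Prob(\wh\tau_i\ne\tau_i)\ge(1-1/4)/2=3/8$. Thus $\|\wh\tau-\tau\|^2$ has mean at least $3n_1/8$. Being at most $n_1$, it is at least $n_1/8$ with probability at least $1/4$. On this event, \eqref{eq:sep} gives
\[
d^2(\wh\Lambda,\Lambda_\tau)\ge\frac{\|\delta\|^2n_1}{64nM^2}\ge\frac{c^2}{\psi_{n,T}^2}.
\]
The same probability bound must then hold for at least one $\tau$. This proves part (a).

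\smallskip
\emph{Part (b).} We construct at most $r+r^2$ filters that reproduce the two terms of $\|\delta\|_{n,T}$, for all $\delta$ at once.

Suppose first that $K\ge1$. The columns of the matrices $n\rho^{-|k|}\Gamma_k$, $|k|<K$, span $\mathbb R^r$ because $\Gamma_0=I_r$. Choose $r$ of them, $y_1,\dots,y_r$, with the largest absolute determinant, and let $k_1,\dots,k_r$ be their lags. By Cramer's rule, every other column is a combination of $y_1,\dots,y_r$ with coefficients in $[-1,1]$. The filters $g^{(l)}=n\rho^{-|k_l|}\bm1_{k_l}$ therefore satisfy
\[
\max_{|k|<K}n^2\rho^{-2|k|}\|\Gamma_k'\delta\|^2\le r^2\sum_{l=1}^r(y_l'\delta)^2\le r^2\sum_{l=1}^r\|\Gamma(g^{(l)})'\delta\|^2 .
\]
Moreover $b_1(g^{(l)})=1$, and $b_2(g^{(l)})\le\sqrt2$ by \eqref{eq:K}. If $K=0$ these filters are omitted.

Next consider the linear span of the $r^2$ sequences $(\sqrt{T-|k|}\,[\Gamma_k]_{ij})_{K\le|k|<T}$. For each element $v$ of an orthonormal basis of this span, define the filter $g_k=\sqrt{T-|k|}\,v_k\,\ind(|k|\ge K)$. Then $b_2(g)=1$. By the Cauchy--Schwarz inequality and \eqref{eq:K},
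\[
b_1(g)\le\frac{\sqrt T}n\Big(\sum_{|k|\ge K}\rho^{2|k|}\Big)^{1/2}\le\Big(\frac2{1-\rho^2}\Big)^{1/2}.
\]
Each coordinate of the sequence $\sqrt{T-|k|}\,\Gamma_k'\delta$ belongs to the span. By Parseval's identity, the sum of $\|\Gamma(g)'\delta\|^2$ over these filters equals $\sum_{K\le|k|<T}(T-|k|)\|\Gamma_k'\delta\|^2$.

For the two groups of filters together, $b\le C$ and $\sum_g\|\Gamma(g)'\delta\|^2\ge\|\delta\|_{n,T}^2/(2r^2)$. So $s^2\ge\psi_{n,T}^2/(2r^2)$, and Proposition \ref{prop:filter}(c) completes the proof.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:main}}

The lower bound in part (a) comes from the term $k=0$ of \eqref{eq:psi}. By \eqref{eq:K},
\[
\frac{\psi_{n,T}}{\sqrt T}\le\max_{|k|<K}\rho^{K-1-|k|}\|\Gamma_k\|+\Big(\sum_{|k|\ge K}\|\Gamma_k\|^2\Big)^{1/2}.
\]
Parseval's identity gives $\sum_k\|\Gamma_k\|_F^2\le r\kappa^2$. So the right-hand side is bounded, and it tends to zero as $K\to\infty$, that is, as $\sqrt T/n\to\infty$.

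For $\delta$ as in part (b), we have $\|\delta\|_{n,T}\le C\{n\ind(K\ge1)+\sqrt T\rho^K\}\le2C\min(n,\sqrt T)$.

For part (c), note that $\psi_{n,T}/n\ge\min_{\|\delta\|=1}\max_{|k|<K}\rho^{-|k|}\|\Gamma_k'\delta\|$, which is non-decreasing in $K$. If it were bounded in $K$, a limit point of the minimizers would satisfy the condition in part (b).\hfill$\Box$

\subsection{Proof of Theorem \ref{th:varma}}

Let $\bar a=\max(a_*,\rho)=\rho^\theta$. By \eqref{eq:K}, $\rho^K\asymp\min(1,n/\sqrt T)$, so the claim is equivalent to
\begin{equation}\label{eq:rate}
\psi_{n,T}\asymp\sqrt T\,\bar a^K .
\end{equation}
For the unit vector $\delta$ of Lemma \ref{lem:window}(ii), using $\bar a\ge\rho$ and \eqref{eq:K},
\[
\|\delta\|_{n,T}\le Cn(\bar a/\rho)^{K-1}\ind(K\ge1)+C\sqrt T\bar a^K\le C(1+\bar a^{-1})\sqrt T\bar a^K .
\]
Conversely, $\psi_{n,T}\ge\min(n,\sqrt T)\ge\sqrt T\rho^K$. Lemma \ref{lem:window}(i) also gives $\psi_{n,T}\ge c\sqrt Ta_*^K$ as soon as $K+k_0+m\le T/2$. This proves \eqref{eq:rate}.\hfill$\Box$

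\subsection{Proof of Theorem \ref{th:half}}

Let $\mathcal A$ be the $rp\times rp$ companion matrix, let $J=(I_r\ 0\cdots0)$, and let $\mathcal W$ solve $\mathcal W=\mathcal A\mathcal W\mathcal A'+J'\Sigma_uJ$. The entries of $\mathcal W$ are rational functions of the parameters, and $\Gamma_k=J\mathcal A^k\mathcal WJ'$ for $k\ge0$. If the roots are distinct, the spectral projector of $\mathcal A$ at $\alpha_j$ has rank one and is a non-zero multiple of the adjugate of $\alpha_jI-\mathcal A$. So $R_j$ is a non-zero multiple of
\[
\bar R_j=J\,\mathrm{adj}(\alpha_jI-\mathcal A)\,\mathcal WJ' ,
\]
and has rank at most one. The columns of $R_j$ and $R_j'$, $j\le h-1$, then span a space of dimension at most $2(h-1)<r$. This proves part (a).

For part (b), and for each set $S\subset\{1,\dots,rp\}$ with $h$ elements, define
\[
\mathcal D_S=\det\sum_{j\in S}(\bar R_j\bar R_j'+\bar R_j'\bar R_j),\qquad\mathcal D=\prod_{|S|=h}\mathcal D_S .
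\]
If $\mathcal D_S\ne0$, the columns of $R_j$ and $R_j'$, $j\in S$, span $\mathbb C^r$. So $\mathcal D\ne0$ implies $a_*\ge|\alpha_h|$. Now $\mathcal D$ is a symmetric polynomial in the roots, with coefficients that are rational in the parameters. It is therefore a rational function of $(A_1,\dots,A_p,\Sigma_u)$. So are $\det\mathcal A$ and the discriminant of the characteristic polynomial of $\mathcal A$. A non-zero rational function vanishes only on a null set. It is thus enough to find one VAR with distinct non-zero roots and $\mathcal D\ne0$.

Take distinct $\alpha_j\in(0,1)$, now in any order, and vectors $y_j\in\mathbb R^r$, $j=1,\dots,rp$. Let $V$ have $j$th column $(\alpha_j^{p-1}y_j',\dots,\alpha_jy_j',y_j')'$. If $V$ is invertible, then $V\mathrm{diag}(\alpha_j)V^{-1}$ is a companion matrix with these roots. In this way each $\mathcal D_S$ becomes a rational function of $((\alpha_j,y_j)_j,\Sigma_u)$ on an open set. Relabeling the pairs $(\alpha_j,y_j)$ permutes these functions transitively. So if one of them is not identically zero, then none is, and neither is their product.

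We show that $\mathcal D_{\{1,\dots,h\}}\not\equiv0$. Let $l(j)\in\{1,\dots,r\}$ be congruent to $j$ modulo $r$, and take $y_j=e_{l(j)}$. Up to permutations, $V$ is block diagonal with invertible Vandermonde blocks. The $l$th factor is the scalar autoregression $F_{lt}=\pi_l(L)u_{lt}$, where $L$ is the lag operator and
\[
\pi_l(z)=\prod_{j:\,l(j)=l}(1-\alpha_jz)^{-1}=\sum_{j:\,l(j)=l}\frac{c_j}{1-\alpha_jz},\qquad c_j\ne0 .
\]
For $k\ge0$ this gives $[\Gamma_k]_{ll'}=[\Sigma_u]_{ll'}\sum_{j:\,l(j)=l}c_j\alpha_j^k\pi_{l'}(\alpha_j)$. Hence, for $j\le h$,
\[
R_j=c_j\,e_je_j'\,\Sigma_u\,\mathrm{diag}\big(\pi_1(\alpha_j),\dots,\pi_r(\alpha_j)\big),
\]
and all $\pi_l(\alpha_j)$ are positive. Choose $\Sigma_u=I_r+\frac12\sum_{j=1}^{r-h}(e_je_{j+h}'+e_{j+h}e_j')$. It is positive definite, because $r-h\le h$ makes the pairs $\{j,j+h\}$ disjoint. For $j\le h$, the columns of $R_j$ span $e_j$. For $j\le r-h$, the columns of $R_j'$ span $\pi_j(\alpha_j)e_j+\frac12\pi_{j+h}(\alpha_j)e_{j+h}$. These real vectors span $\mathbb R^r$, so $\mathcal D_{\{1,\dots,h\}}>0$.\hfill$\Box$

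\subsection{Proof of Theorem \ref{th:feasible}}

The matrix \eqref{eq:L} corresponds to the filters $\min(n,\sqrt T)\bm1_0$ and $\sqrt T(1+|k|-K)^{-1}\bm1_k$, $K\le|k|\le T/2$. By \eqref{eq:K}, Lemma \ref{lem:window}(i), and \eqref{eq:rate}, they satisfy
\[
b_1\le C\min(1,\sqrt T/n),\qquad b_2\le C,\qquad s^2\ge\min(n^2,T)+cTa_*^{2K}\asymp\psi_{n,T}^2 .
\]
In particular $nb_1\le Cs$. Parts (a) and (b) follow from Proposition \ref{prop:filter}(c) and (d).

For part (c), take $T_0$ so large that $K+k_0+m\le\ell\le T/2$. Use the filters $\min(1,n/\sqrt T)\bm1_0$ and $\bm1_k$, $K\le|k|\le\ell$, so that $n^2\wh Y\wh Y'=L(K)$. For them $b^2\le C\ell/T$ and $s\ge c\psi_{n,T}/\sqrt T$. By Proposition \ref{prop:filter}(a) and Markov's inequality, $\|E\|\le\ell/\sqrt T$ with probability at least $1-C/\ell$.

On this event, the $(r+1)$th eigenvalue of $L(K)$ is at most $n^2\|E\|^2\le n^2\ell^2/T$, because $Y$ has rank at most $r$. Hence $\wh K\le K$, the matrix $L(\wh K)$ passes the eigenvalue test, and $L(K)\preceq L(\wh K)$. It follows that
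\[
\|(I_n-P_{\check\Lambda})\wh Y\|^2\le n^{-2}\|(I_n-P_{\check\Lambda})L(\wh K)(I_n-P_{\check\Lambda})\|\le\ell^2/T .
\]
Proposition \ref{prop:filter}(b) now gives $d(\check\Lambda,\Lambda)\le2\sqrt rM\ell/(s\sqrt T)\le C\ell/\psi_{n,T}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:ident}}

Let $\epsilon=\beta^{-K}T^{-1/2}$, so that $\epsilon\asymp1/\phi_{n,T}$. Since $\vartheta<1$ and $K=O(\log T)$, we have $(K+1)\epsilon\to0$ as $T\to\infty$, uniformly in $n$.

\emph{Part (a).} Let $V_0$ diagonalize $A_0$, put $V=H^{-1}V_0$, and define $|X|=\|V^{-1}XV\|$. This norm is submultiplicative and is equivalent to $\|\cdot\|$ uniformly over $\mathcal Q$. Also $|A^{-1}|=1/\beta$, so $\|A^{-K}\|\le C\beta^{-K}$. The filters of \eqref{eq:L} then have $b\le C$ and $s\ge c\sqrt T\beta^K$. By Proposition \ref{prop:filter}(c), $d(\wt\Lambda,\Lambda)=\Op(\epsilon)$.

Put $\wt H=n^{-1}\wt\Lambda'\Lambda$. Then $\wt\Lambda\wt H=P_{\wt\Lambda}\Lambda$, and $\|\wt H^{-1}\|=\Op(1)$. For $k\in\{K,K+1\}$, Proposition \ref{prop:filter}(a) with the single filter $\bm1_k$ gives $n^{-1}\|\wh\Gamma_k^x-\Lambda A^k\Lambda'\|=\Op(T^{-1/2})$. Hence $\wh G_k=\wt H(A^k+N_k)\wt H'$, with $N_k=\Op(T^{-1/2})$, and
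\begin{equation}\label{eq:chi}
\wt\Gamma^\chi=P_{\wt\Lambda}\Lambda\,B^K(A^K+N_K)\,\Lambda'P_{\wt\Lambda},\qquad B=(A^K+N_K)(A^{K+1}+N_{K+1})^{-1}.
\end{equation}
We have $B=(A^{-1}+N_KA^{-K-1})(I_r+N_{K+1}A^{-K-1})^{-1}=A^{-1}+\Op(\epsilon)$. Since $K\epsilon\to0$, it follows that $\max_{0\le j\le K}\beta^j|B^j|=\Op(1)$. Moreover,
\[
N:=BA^{K+1}-A^K=N_K-BN_{K+1}=\Op(T^{-1/2}).
\]
By telescoping,
\[
B^KA^K-I_r=\sum_{j=0}^{K-1}B^j(BA-I_r)A^j=\sum_{j=0}^{K-1}B^jNA^{j-K}=\Op(K\epsilon),
\]
because $|A^{j-K}|\le\beta^{j-K}$. Finally $B^KN_K=\Op(\epsilon)$ and $n^{-1/2}\|P_{\wt\Lambda}\Lambda-\Lambda\|=\Op(\epsilon)$. Substituting in \eqref{eq:chi} proves part (a).

\emph{Part (b).} Let $y$ be a complex unit eigenvector of $A_0$ with eigenvalue $\alpha$, $|\alpha|=\beta$, and let $S=\mathrm{Re}(y\bar y')$. Then $S$ is symmetric, positive semidefinite, and has trace one. Also $\|A_0^kS\|_F=\|\mathrm{Re}(\alpha^ky\bar y')\|_F\le\beta^k$.

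Model 0 is Gaussian, with loadings $\Lambda^0$, autoregressive matrix $A_0$, and $\xi_t\sim iid\,\mathcal N(0,I_n)$. For model 1, put $H=(I_r+\eta\epsilon S)^{1/2}$, $\Lambda^1=\Lambda^0H$, and $A=H^{-1}A_0H$. For small $\eta$, continuity shows that $I_r-AA'\succ0$ and that Assumptions \ref{a:load} and \ref{a:fact} hold. The autocovariances of the common component in model 1 exceed those in model 0 by
\[
D_k=\eta\epsilon\,\Lambda^0A_0^kS\Lambda^{0\prime}\quad(k\ge0),\qquad D_{-k}=D_k' .
\]
For $|k|<K$, by $\beta>\rho$ and \eqref{eq:K}, the entries of $D_k$ are bounded by
\[
C\eta T^{-1/2}\beta^{|k|-K}\le C\eta T^{-1/2}\rho^{|k|-K}\le C\eta\rho^{|k|-1}/n .
\]
By Lemma \ref{lem:gauss}, we can complete model 1 to a Gaussian element of $\mathcal Q$ with idiosyncratic autocovariances $I_n\ind(k=0)-D_k\ind(|k|<K)$. The autocovariances of the data then differ by $D_k\ind(|k|\ge K)$. The sum in Lemma \ref{lem:tv} is at most $T\eta^2\epsilon^2\sum_{|k|\ge K}\beta^{2|k|}\le C\eta^2$. So for small $\eta$ the two laws are within $1/4$ in total variation.

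On the other hand, the two values of $n^{-1}\Gamma^\chi$ are at distance $n^{-1}\|D_0\|\ge4\eta\epsilon/(rM)$. In at least one of the two models, any estimator therefore errs by half this distance or more with probability at least $3/8$.\hfill$\Box$

\section{Auxiliary propositions}\label{app:B}

A filter is a real sequence $g=(g_k)_{|k|<T}$, and $\bm1_k$ is the filter equal to one at $k$ and zero elsewhere. Put $\wh\Gamma^x(g)=\sum_kg_k\wh\Gamma_k^x$, $\Gamma(g)=\sum_kg_k\Gamma_k$, and
\[
b_1(g)=\frac1n\sum_k|g_k|\rho^{|k|},\qquad b_2(g)=\Big(\sum_k\frac{g_k^2}{T-|k|}\Big)^{1/2}.
\]
For a finite family of filters, with repetitions allowed, put $b_j=\{\sum_gb_j(g)^2\}^{1/2}$ and $b=b_1+b_2$. Let $s^2$ be the smallest eigenvalue of $\sum_g\Gamma(g)\Gamma(g)'$. Placing one $n\times n$ block for each filter side by side, define
\[
\wh Y=n^{-1}[\wh\Gamma^x(g)]_g,\qquad Y=n^{-1}[\Lambda\Gamma(g)\Lambda']_g,\qquad E=\wh Y-Y .
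\]
Let $\wh\Lambda$, with rows $\wh\lambda_i'$, be $\sqrt n$ times the matrix of the $r$ leading orthonormal eigenvectors of $\wh Y\wh Y'$.

\begin{prop}\label{prop:filter}
Let Assumptions \ref{a:load} through \ref{a:mom} hold and let $s>0$. With constants depending only on $r$ and $M$:
\begin{enumerate}
\item[(a)] $\E[\|E\|^2]\le Cb^2$;
\item[(b)] $d(\bar\Lambda,\Lambda)\le\sqrt rMs^{-1}\{\|(I_n-P_{\bar\Lambda})\wh Y\|+\|E\|\}$ for any $n\times r$ matrix $\bar\Lambda$ of rank $r$;
\item[(c)] $\E[d^2(\wh\Lambda,\Lambda)]\le Cb^2/s^2$;
\item[(d)] if $b/s\to0$ and $\sqrt n\,b_1=O(s)$, there is $\wh H$, with $\|\wh H\|+\|\wh H^{-1}\|=\Op(1)$, such that $\|\wh\lambda_i-\wh H'\lambda_i\|=\Op(b/s)$ for each $i$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $E=E_1+E_2$, with $E_1=\E[\wh Y]-Y$. The block of $E_1$ for the filter $g$ is $n^{-1}\sum_kg_k\E[\xi_t\xi_{t-k}']$. By Assumption \ref{a:idio}, its absolute row and column sums are at most $Mb_1(g)$. Hence $\|E_1\|\le Mb_1$.

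The $(i,j)$ entry of $\wh\Gamma^x(g)$ is $\sum_{t,u}w_{tu}x_{it}x_{ju}$, where $w_{tu}=g_{t-u}/(T-|t-u|)$ and $\sum_{t,u}w_{tu}^2=b_2(g)^2$. By \eqref{eq:model}, it is a sum of $(r+1)^2$ forms of the kind in Assumption \ref{a:mom}, with coefficients bounded by $M^2$. Its variance is thus at most $Cb_2(g)^2$, and
\begin{equation}\label{eq:row}
\E[\|e_i'E_2\|^2]\le Cb_2^2/n,\qquad\E[\|E_2\|_F^2]\le Cb_2^2 .
\end{equation}
This proves part (a).

Using Assumption \ref{a:load} twice,
\begin{equation}\label{eq:YY}
YY'=n^{-2}\Lambda\Big\{\sum_g\Gamma(g)\Lambda'\Lambda\Gamma(g)'\Big\}\Lambda'\succeq\frac{s^2}{Mn}\Lambda\Lambda'\succeq\frac{s^2}{M^2}P_\Lambda .
\end{equation}
So $d(\bar\Lambda,\Lambda)\le\sqrt r\|(I_n-P_{\bar\Lambda})P_\Lambda\|\le\sqrt rMs^{-1}\|(I_n-P_{\bar\Lambda})Y\|$, which gives part (b).

The norm $\|(I_n-P_{\wh\Lambda})\wh Y\|$ is the $(r+1)$th singular value of $\wh Y$. It is at most $\|E\|$, since $Y$ has rank at most $r$. Part (c) then follows from parts (a) and (b).

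For part (d), let $\wh V=n^{-1/2}\wh\Lambda$, $\wh D$, and $\wh U$ contain the $r$ leading singular triplets of $\wh Y$, so that $\wh Y\wh U=\wh V\wh D$ and $\wh Y'\wh V=\wh U\wh D$. By \eqref{eq:YY}, part (a), and $b/s\to0$, we have $\|\wh D^{-1}\|=\Op(1/s)$. The columns of $Y$ lie in the span of $\Lambda$, so we can define $\wh H$ by $\Lambda\wh H=\sqrt nY\wh U\wh D^{-1}$. Then
\begin{equation}\label{eq:exp}
\wh\Lambda-\Lambda\wh H=\sqrt nE\wh U\wh D^{-1}.
\end{equation}
This has norm $o_{\mathrm P}(\sqrt n)$, which gives the bounds on $\wh H$ and $\wh H^{-1}$.

Let $\Pi$ be block diagonal, with one block $P_\Lambda$ for each filter. Since $Y(I-\Pi)=0$, we have $(I-\Pi)\wh U=(I-\Pi)E'\wh V\wh D^{-1}$, which has norm $\Op(b/s)$. By \eqref{eq:lev} and the bound on the row sums of $E_1$, $\|e_i'E_1\Pi\|\le Cb_1/\sqrt n$. With \eqref{eq:row},
\begin{align*}
\sqrt n\|e_i'E\wh U\|&\le\sqrt n\|e_i'E_2\|+\sqrt n\|e_i'E_1\Pi\|+\sqrt n\|E_1\|\,\|(I-\Pi)\wh U\|\\
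&=\Op(b)+\Op(\sqrt n\,b_1b/s)=\Op(b).
\end{align*}
Taking the $i$th row of \eqref{eq:exp} completes the proof.
\end{proof}

\section{Auxiliary lemmata}

\begin{lem}\label{lem:gauss}
Let $\eta_0=(1-\rho)/\{2(1+\rho)\}$. Let $D_k$, $k\in\mathbb Z$, be real $n\times n$ matrices with $D_{-k}=D_k'$ and entries bounded in absolute value by $\eta_0\rho^{|k|}/n$. Then there is a zero-mean stationary Gaussian process $\{\xi_t\}$ with autocovariances $I_n\ind(k=0)-D_k$ and spectral density between $I_n/2$ and $3I_n/2$. Together with independent Gaussian factors satisfying Assumption \ref{a:fact}, it satisfies Assumptions \ref{a:idio} and \ref{a:mom}.
\end{lem}

\begin{proof}
We have $\sum_k\|D_k\|\le\eta_0\sum_k\rho^{|k|}=1/2$. So the Hermitian matrix $I_n-\sum_kD_k\mathrm e^{-\mathrm ik\omega}$ lies between the stated bounds and is a spectral density. Assumption \ref{a:idio} holds with $M_{ij}=\ind(i=j)+\eta_0/n$.

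Let $y,z$ be zero-mean jointly Gaussian vectors with covariance matrices $\Omega_y,\Omega_z$. Their cross-covariance is $\E[zy']=\Omega_z^{1/2}U\Omega_y^{1/2}$, with $\|U\|\le1$. For a matrix $W$, put $\bar W=\Omega_y^{1/2}W\Omega_z^{1/2}$. Then
\[
\Var(y'Wz)=\|\bar W\|_F^2+\tr\{(\bar WU)^2\}\le2\|\Omega_y\|\,\|\Omega_z\|\,\|W\|_F^2 .
\]
For $T$ consecutive values of any scalar component, the covariance matrix has norm at most $\max(\kappa,3/2)$. Since $2\max(\kappa,3/2)^2\le M$, Assumption \ref{a:mom} holds.
\end{proof}

\begin{lem}\label{lem:tv}
Consider a Gaussian model as in Lemma \ref{lem:gauss}, with loadings $\Lambda$, and put $B=(I_n+\Lambda\Lambda')^{-1/2}$. Consider a second zero-mean stationary Gaussian process, whose autocovariances differ from those of $x_t$ by $\Delta_k$. If
\[
\sum_{|k|<T}(T-|k|)\|B\Delta_kB\|_F^2\le(4\kappa)^{-2},
\]
then the two laws of $(x_1,\dots,x_T)$ are within $1/4$ in total variation.
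\end{lem}

\begin{proof}
Let $\Omega_0$ and $\Omega_1$ be the two $nT\times nT$ covariance matrices. The spectral density of the first process is at least $(2\kappa)^{-1}B^{-2}$, so $\Omega_0\succeq(2\kappa)^{-1}I_T\otimes B^{-2}$. Therefore $W=\Omega_0^{-1/2}(\Omega_1-\Omega_0)\Omega_0^{-1/2}$ satisfies
\[
\|W\|_F\le2\kappa\|(I_T\otimes B)(\Omega_1-\Omega_0)(I_T\otimes B)\|_F\le1/2 .
\]
Let $\mu_j$ be the eigenvalues of $W$. The Kullback--Leibler divergence of the second law from the first is $\frac12\sum_j\{\mu_j-\log(1+\mu_j)\}\le\frac12\sum_j\mu_j^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.
\end{proof}

\begin{lem}\label{lem:window}
Let Assumptions \ref{a:fact} and \ref{a:roots} hold, and let $\bar a=\max(a_*,\rho)$. Then:
\begin{enumerate}
\item[(i)] $\sum_{j\le|k|<j+k_0+m}\Gamma_k\Gamma_k'\succeq c\,a_*^{2j}I_r$ for all $j\ge0$;
\item[(ii)] there is a real unit vector $\delta$ with $\|\Gamma_k'\delta\|\le C\bar a^{|k|}$ for all $k\in\mathbb Z$.
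\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is trivial if $a_*=0$, so let $a_*>0$. The Vandermonde matrix $(\alpha_l^k)_{0\le k<m,\,1\le l\le m}$ is invertible. Hence, for $j\ge k_0$ and $\delta\in\mathbb R^r$,
\[
\sum_{k=j}^{j+m-1}\big(\|\Gamma_k'\delta\|^2+\|\Gamma_k\delta\|^2\big)\ge c\sum_{l=1}^m|\alpha_l|^{2j}\big(\|R_l'\delta\|^2+\|R_l\delta\|^2\big).
\]
By \eqref{eq:astar}, the terms with $|\alpha_l|\ge a_*$ add up to at least a constant times $a_*^{2j}\|\delta\|^2$. Since $\Gamma_k=\Gamma_{-k}'$, this is the claim for $j\ge k_0$. For $j<k_0$, the sum in part (i) contains the lags $k_0\le|k|<k_0+m$, and the claim follows with a smaller constant.

For part (ii), the columns of the matrices $R_l$ and $R_l'$ with $|\alpha_l|>a_*$ do not span $\mathbb C^r$. So the equations $R_l'\delta=R_l\delta=0$, for all such $l$, have a non-zero solution. The representation in Assumption \ref{a:roots} is unique up to zero terms, and $\Gamma_k$ is real. The non-zero matrices among these $R_l$ therefore form a set closed under conjugation, and the solution can be taken real and of unit length. For $|k|\ge k_0$, only roots of modulus at most $a_*$ contribute to $\Gamma_k'\delta$. The finitely many other lags are absorbed in $C$, because $\bar a>0$.
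\end{proof}

\end{document}
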